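\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\s{\sigma}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\TT{\mathbb{T}}
\def\ext{\mathcal{E}}
\def\FF{\mathsf{F}}

\begin{document}

\title{Self-consistent Markovian closures of the dynamic cavity equations:\\ an H-theorem, and the sharp threshold for uniform convergence after a zero-field quench}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The $n$-step Markovian closures of the dynamic cavity equations proposed by Del Ferraro and Aurell are studied for synchronous Ising dynamics with detailed balance. We use a self-consistent variant, in which the forgotten past is averaged with its own probability. We prove that \textit{(a)} at every order, on every finite graph and at every positive temperature, the closure decreases a Bethe free energy of histories and converges, along even and odd times, to a belief propagation fixed point; and \textit{(b)} after a zero-field quench from infinite temperature, the hierarchy converges to the exact cavity solution uniformly in time above the spin-glass temperature, while below it all orders make a long-time error bounded away from zero. Result \textit{(b)} holds for the cavity equations of any finite connected graph, where the critical point is on the convergent side, and for Erd\H{o}s--R\'enyi graphs with bounded independent couplings, where the critical point is left open. On the way we prove that the exact dynamics relaxes locally to the paramagnetic state in the same range of temperatures.
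\end{abstract}

\maketitle

\section{Introduction}

The equilibrium of a disordered spin system on a sparse graph is described, in its replica symmetric phase, by the cavity or belief propagation (BP) equations \cite{MM}. Their dynamic counterpart \cite{NB,KM}, known to probabilists as the local-field equation \cite{LRW}, is exact on trees at all temperatures. Its unknowns are probabilities of whole spin histories, so its cost grows exponentially with time. To reach long times one has to forget part of the past.

The one-time approximation forgets all of it. It has the BP fixed points among its stationary solutions, but it does not describe transients \cite{NB,AM}. Del Ferraro and Aurell \cite{DA} proposed to keep the last $n$ steps. For $n=1$ they obtained good transients, found that the equilibrium state can be wrong at low temperature, and expected improvement with $n$. Cluster variational closures \cite{Pel,PP} are accurate in simulations except for spin glasses at low temperature \cite{DDR}. Matrix product messages \cite{BDF,CB} and other finite-memory schemes \cite{MPC} have also been tested numerically. Two questions underlie this work. Can a closure with finite memory be trusted to find the static cavity solution? And when does more memory reduce the error at all times simultaneously?

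In this paper we answer both questions for the hierarchy of \cite{DA} with one change. In \cite{DA} the forgotten history of the spin that receives a message is summed with a flat weight. We give it the weight that the closure itself assigns to it. For $n=1$ this is the ``M'' approximation of \cite{PP}. All our results concern this self-consistent variant and symmetric couplings.

The first result (Theorem~\ref{th1}) is that, on any finite graph, every order obeys an H-theorem and converges to a BP fixed point, up to an oscillation of period two. The closest earlier work is by Hu and Ramanan \cite{HR}, who proved an H-theorem and convergence for the memoryless closure of homogeneous diffusions on a regular tree. For $n=1$ our functional is the discrete analogue of theirs, and its entropy term is that of Bowen \cite{Bow}.

The main result (Theorem~\ref{th3}) concerns the zero-field model started from independent fair spins. The hierarchy converges uniformly in time above the spin-glass, or Kesten--Stigum, temperature, and fails at every order below it. This requires knowing where the \emph{exact} dynamics goes. Theorem~\ref{th2} shows that it relaxes to the paramagnetic state, that is, the free Gibbs measure of the tree, all the way down to that temperature. On regular trees, relaxation below it is excluded by an argument of Sly \cite{Lyo}. Above it, coupling arguments stop at the much higher uniqueness temperature \cite[Sec.~1.2]{NSZ}. The free measure was recently shown to be a factor of i.i.d.\ variables up to the threshold \cite{OAI}, and simulated annealing samples the antiferromagnet on random regular graphs at all temperatures above it \cite{GSZ}; see \cite{EZ} for mixing of diluted spin glasses. These results do not say what a quench does in a number of sweeps independent of the size, and we know of no earlier answer that reaches the threshold. Our proof combines monotonicity with a spectral bound on correlations.

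\section{The dynamic cavity equations}

Let $G=(V,E)$ be a simple locally finite graph, and let $\TT$ be its universal covering tree. Spins $\s_i=\pm1$ are updated simultaneously with probabilities
\be\label{rule}
w_i(\s_i'|\s)=\frac{e^{\s_i'h_i(\s)}}{2\cosh h_i(\s)},\qquad
h_i(\s)=b_i+J_{ii}\s_i+\sum_{k\in\partial i}J_{ik}\s_k,\qquad J_{ik}=J_{ki}.
\ee
The inverse temperature is absorbed in $b$ and $J$. In equilibrium the pairs $y_i=(\s_i,\s_i')$ at two consecutive times have weight $\prod_i\chi_i\prod_{ij}\psi_{ij}$, with $\chi_i=e^{b_i(\s_i+\s_i')+J_{ii}\s_i\s_i'}$ and $\psi_{ij}=e^{J_{ij}(\s_i\s_j'+\s_i'\s_j)}$. By a \emph{BP fixed point} we mean a positive solution of
\be\label{BP}
m_{i\to j}(y_i)\propto\chi_i(y_i)\prod_{k\in\partial i\setminus j}\sum_{y_k}\psi_{ik}(y_i,y_k)\,m_{k\to i}(y_k).
\ee

A \emph{family} $Q$ of length $m$ assigns to each $i$ a strictly positive law $Q_i$ for the histories of the star $\{i\}\cup\partial i$ on $m$ consecutive time slices. We require that $Q_i$ and $Q_j$ give the same law $Q_{ij}$ to the history $X_{ij}$ of an edge $ij$. A family defines a \emph{glued law} on $\TT$. On the set $\bar U$ formed by a finite subtree $U$ and its neighbours, it is
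\be\label{glue}
Q_U=\prod_{i\in U}Q_i\Big/\prod_{ij\subset U}Q_{ij}.
\ee
We write $\pi$ and $\pi'$ for summing out the last and the first slice. The operation $\ext$ adds a new slice $Y$ to the histories $X$:
\be\label{ext}
(\ext Q)_i(X,Y)=Q_i(X)\,w_i(Y_i|X)\prod_{k\in\partial i}T_{k\to i}(Y_k|X_{ik}),\qquad
T_{k\to i}(\,\cdot\,|X_{ik})=\E_{Q_k}\big[w_k(\,\cdot\,|X)\,\big|\,X_{ik}\big],
\ee
where $w$ reads the last slice of $X$. The result is a family, because $(\ext Q)_{ij}=Q_{ij}T_{i\to j}T_{j\to i}$.

Substituting (\ref{ext}) in (\ref{glue}) multiplies $Q_U$ by $w_i$ for each $i\in U$ and by $T_{k\to i}$ for each boundary vertex $k$. This is also what one step of (\ref{rule}) does to the glued law. Hence, if $P^{[0,0]}$ is a positive product law, then $P^{[0,t]}=\ext^tP^{[0,0]}$ glues to the exact law of the dynamics on $\TT$. These are the dynamic cavity equations, the messages being products over time of the kernels $T$. We write $P^{[a,t]}$ for the restriction of this family to the times $a,\dots,t$.

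For laws $p,p'$ of a pair $(X,Y)$, the total variation distance obeys $\E_p\|p(\cdot|X)-p'(\cdot|X)\|\le2\|p-p'\|$. Consequently:

\smallskip\noindent
\textbf{(C)} $(\ext Q)_i$, $Q_U$ and conditional entropies of spins in one slice are uniformly continuous in total variation as functions of the finitely many $Q_k$ involved. The modulus of continuity does not depend on the length.

\section{Self-consistent Markovian closure}

The closure of order $n$ starts from $Q^0=P^{[0,n-1]}$ and iterates
\be\label{closure}
R^a=\ext Q^a,\qquad Q^{a+1}=\pi'R^a .
\ee
Thus $Q^a$ describes the times $a,\dots,a+n-1$, and the cost is linear in time. In the notation of \cite{DA}, $Q$ is the output function $\mathcal G$, and our change is to compute $T$ from $\mathcal G$ instead of $\mathcal F$. In this section $G$ is finite.

\subsection{A free energy of histories}

For histories with slices $\s^1,\dots,\s^m$ put $W_i=2e^{b_i\s_i^1}\cosh h_i(\s^1)\prod_{s<m}w_i(\s_i^{s+1}|\s^s)$, and define
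\be\label{F}
F(Q)=\sum_i\E_{Q_i}\log\frac{Q_i}{W_i}-\sum_{ij\in E}\E_{Q_{ij}}\log Q_{ij}.
\ee
For a family $R$ with last slice $Y$ and earlier slices $X$, let
\be\label{AI}
A_i=\E\log\frac{R_i(Y|X)}{w_i(Y_i|X)\prod_{k\in\partial i}R_{ik}(Y_k|Y_i,X_{ik})},\qquad
I_{ij}=I(Y_i;Y_j|X_{ij}),\qquad \Delta(R)=\sum_iA_i+\sum_{ij}I_{ij}.
\ee
Each $A_i$ is a relative entropy and each $I_{ij}$ a mutual information. They are nonnegative, and they vanish when $R=\ext\pi R$. Let $\tilde R$ denote $R$ with time reversed.

\begin{lemma}\label{l1}
$F(\tilde R)=F(R)$, and $F(R)=F(\pi R)+\Delta(R)=F(\pi'R)+\Delta(\tilde R)$.
\end{lemma}

\begin{proof}
For $m\ge2$,
\[
\log W_i=b_i\sum_s\s_i^s+\sum_{s<m}\s_i^{s+1}\Big(J_{ii}\s_i^s+\sum_{k\in\partial i}J_{ik}\s_k^s\Big)-\sum_{1<s<m}\log2\cosh h_i(\s^s).
\]
Reversal changes this by edge terms antisymmetric in $i,k$, which cancel in (\ref{F}). Next,
\[
F(R)-F(\pi R)=\sum_i\E\log\frac{R_i(Y|X)}{w_i(Y_i|X)}-\sum_{ij}\E\log R_{ij}(Y_i,Y_j|X_{ij}).
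\]
This equals $\Delta(R)$, since $\E\log R_{ij}(Y_i,Y_j|X_{ij})=\E\log R_{ij}(Y_i|Y_j,X_{ij})+\E\log R_{ij}(Y_j|Y_i,X_{ij})-I_{ij}$. The last identity follows by reversal.
\end{proof}

Adding a slice by $\ext$ therefore conserves $F$, and forgetting one can only lower it:
\be\label{H}
F(Q^a)-F(Q^{a+1})=D_a:=\Delta(\tilde R^a)\ge0 .
\ee

\subsection{Relaxation to a belief propagation fixed point}

\begin{theorem}\label{th1}
For every finite graph, every rule (\ref{rule}), every $n\ge1$ and every initial family $Q^0$ of length $n$, the sequence $F(Q^a)$ is nonincreasing, and $Q^{2a}$ and $Q^{2a+1}$ converge. Each limit is $\ext^{n-1}q$, where $q$ is the one-time family of a BP fixed point. Conversely, each BP fixed point gives an orbit of (\ref{closure}) of period at most two, at every order.
\end{theorem}

The kernels $w$ and $T$ are bounded below, so the entries of $Q^a$ are bounded below uniformly in $a$. We may thus work on a compact convex set of families, near which $F$, $\Delta$ and $\ext$ are real analytic. Constants in this subsection depend on that set. Tangent vectors $v=(v_i)$ have zero total mass on each star and matching edge marginals.

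\begin{lemma}\label{l2}
For $R$ of length at least two, $\|R-\ext\pi R\|\le C\|dF(R)\|$. The critical points of length two are exactly the star marginals of the BP fixed points.
\end{lemma}

\begin{proof}
Let $\delta=\|dF(R)\|$. We have $dF(R)v=\sum_i\langle v_i,u_i\rangle$ with $u_i=\log(R_i/W_i)-\frac12\sum_k\log R_{ik}$. By Lagrange multipliers, $u_i=c_i+\sum_kg_{ik}+O(\delta)$, with constants $c_i$ and functions $g_{ik}=-g_{ki}$ of the edge history. With $M_{k\to i}=R_{ik}^{1/2}e^{g_{ik}}$ this reads
\[
R_i=e^{c_i+O(\delta)}W_i\prod_kM_{k\to i},\qquad R_{ij}=M_{i\to j}M_{j\to i}.
\]
Summing the first relation over the neighbours other than $j$ gives
\be\label{M}
M_{i\to j}=e^{c_i+O(\delta)}\sum W_i\prod_{k\ne j}M_{k\to i}.
\ee
The sum does not depend on $Y_j$, the last spin of $j$. Inserting this for every incoming message, we get $R_i(Y|X)=e^{O(\delta)}w_i(Y_i|X)\prod_kt_{k\to i}(Y_k|X_{ik})$ for some probability kernels $t$. The kernel $R_{ik}(Y_k|X_{ik})$ equals $e^{O(\delta)}t_{k\to i}$ when computed from star $i$. Computed from star $k$ it equals $e^{O(\delta)}T_{k\to i}$, with $T$ built from $\pi R$. This proves the inequality.

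For length two, $W_i=\chi_i\prod_ke^{J_{ik}\s_i'\s_k}$. If $\delta=0$, then (\ref{M}) forces $M_{i\to j}=e^{J_{ij}\s_i'\s_j}m_{i\to j}(y_i)$ and becomes (\ref{BP}). Conversely, a solution of (\ref{BP}) gives $u_i=c_i+\frac12\sum_k\log(M_{k\to i}/M_{i\to k})$, so $dF=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Dissipation controls the gradient.} Since $\Delta$ is smooth and nonnegative, $\|d\Delta\|\le C\sqrt\Delta$. Differentiating Lemma~\ref{l1} gives $dF(\ext Q)=dF(Q)\circ\pi$ for all $Q$, and
\[
dF(Q^a)\circ\pi=dF(Q^{a+1})\circ\pi'+O(\sqrt{D_a}).
\]
Given a tangent vector $v$, append an independent uniform slice, sum out the first slice, and call the result $\mathsf Sv$. Then $dF(Q^a)v=dF(Q^{a+1})\mathsf Sv+O(\sqrt{D_a})\|v\|$. As $v$ has zero mass, $\mathsf S^nv=0$. With $x_a=F(Q^a)-\lim_{a'}F(Q^{a'})$ we obtain
\be\label{grad}
\|dF(Q^a)\|\le C\sum_{s=a}^{a+n-1}\sqrt{D_s}\le C'\sqrt{x_a-x_{a+n}} .
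\ee

\emph{The gradient controls the motion.} Let $\delta=\|dF(Q^a)\|$. The property $\|dF\|=O(\delta)$ is preserved by $\ext$ and by reversal. It is preserved by $\pi$, because Lemma~\ref{l2} gives $dF(\pi R)\circ\pi=dF(\ext\pi R)=dF(R)+O(\delta)$. So it holds for $R^a$, $R^{a+1}$, their restrictions to intervals of time, and the reversals of these.

Let $q^a$ be the first slice of $Q^a$. The first two slices of $R^a$, reversed, and the first two slices of $R^{a+1}$ are both $\ext q^{a+1}+O(\delta)$, by Lemma~\ref{l2}. Comparing their second slices gives $q^{a+2}=q^a+O(\delta)$. Lemma~\ref{l2} also gives $Q^s=\ext^{n-1}q^s+O(\delta)$ for $s=a,a+2$. Hence
\be\label{step}
\|Q^{a+2}-Q^a\|\le C\|dF(Q^a)\| .
\ee

\emph{Convergence.} We use a standard argument \cite{AMA}. The \L ojasiewicz inequality says that an analytic function satisfies $|F-F(z)|^{1-\gamma}\le C\|dF\|$ near any point $z$, for some $\gamma\in(0,\frac12]$. Cover the compact set of limit points by finitely many such neighbourhoods. Then (\ref{grad}) gives $x_a^{1-\gamma}\le C\sqrt{x_a-x_{a+n}}$ for large $a$. If $x_a>0$, it follows that
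\[
\sqrt{x_a-x_{a+n}}\le C\,x_a^{\gamma-1}(x_a-x_{a+n})\le C\gamma^{-1}(x_a^\gamma-x_{a+n}^\gamma).
\]
So the left side is summable, and (\ref{grad}) and (\ref{step}) show that $Q^{2a}$ and $Q^{2a+1}$ converge to critical points. By Lemma~\ref{l2}, the critical points are the families $\ext^{n-1}q$ for which $\ext q$ comes from a BP fixed point. The converse follows from (\ref{step}).
\end{proof}

\noindent\emph{Remark.} Suppose an orbit on an infinite locally finite graph has all the terms (\ref{AI}) of every $\tilde R^a$ equal to zero. The first step of the proof and Lemma~\ref{l2} then apply with no error terms, using finitely supported tangent vectors, for which all variations are finite sums. So each $Q^a$ again comes from a BP fixed point.

\section{Results for the kinetic Ising model}

\subsection{A quench from infinite temperature}

From now on $b_i=J_{ii}=0$, and the initial spins are independent and fair. Put $\theta_{ij}=|\tanh J_{ij}|$, and let $\theta_{xy}$ be the product of these numbers along the path from $x$ to $y$ in $\TT$. We consider two ensembles of trees with a root $o$.

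\smallskip\noindent
\textbf{(A)} $\TT$ covers a finite connected graph $G$ with nonzero couplings, and $o$ lies over a uniform vertex. Here $\rho$ is the spectral radius of the matrix on directed edges with entry $\theta_{ij}^2$ at $(i\to j,\,k\to i)$ for $k\ne j$. For $d$-regular graphs with couplings $\pm J$ we have $\rho=(d-1)\tanh^2J$, and the errors below do not depend on the size of $G$.

\smallskip\noindent
\textbf{(B)} $\TT$ is the Poisson Galton--Watson tree of mean degree $c$ with bounded i.i.d.\ couplings, the local limit of Erd\H{o}s--R\'enyi graphs. Here $\rho=c\,\E\tanh^2J$.

\smallskip
The condition $\rho=1$ is the Kesten--Stigum threshold \cite{EKPS}. For couplings of random sign it is the spin-glass transition \cite{VB}.

Let $\mu$ be the free Ising measure on $\TT$: the root spin is fair, and the edge products are independent with means $\tanh J_{ij}$. Two consecutive slices split into two \emph{halves}. Each half takes the earlier slice on one colour class of the bipartite graph $\TT$ and the later slice on the other. The \emph{paramagnetic state} $\Pi$ is the stationary dynamics whose two halves are independent samples of $\mu$. It corresponds to constant messages in (\ref{BP}).

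Let $\mathcal P_t$ be the exact law on $\TT$ up to time $t$. The prediction $\mathcal Q^{(n)}_t$ of the closure is $\mathcal P_t$ for $t<n$, and the glued law of $Q^{t-n+1}$ afterwards. Let $B_r$ be the ball of radius $r$ around $o$. For two laws, $d_{r,k}$ denotes the total variation distance between their marginals on $B_r$ at the last $k$ times, averaged over the rooted tree.

\begin{theorem}\label{th2}
Consider the zero-field quench in ensemble (A) or (B).
\begin{enumerate}
\item[(i)] If $\rho<1$, or if $\rho=1$ in (A), then $d_{r,k}(\mathcal P_t,\Pi)\to0$ as $t\to\infty$, for all $r,k$.
\item[(ii)] If $\rho>1$, there are $r$ and $\kappa>0$ such that $d_{r,1}(\mathcal P_t,\Pi)\ge\kappa$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th3}
Consider the closure (\ref{closure}) of the zero-field quench in ensemble (A) or (B).
\begin{enumerate}
\item[(i)] If $\rho<1$, or if $\rho=1$ in (A), then for all $r,k$,
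\[
\lim_{n\to\infty}\ \sup_{t\ge0}\ d_{r,k}(\mathcal Q^{(n)}_t,\mathcal P_t)=0 .
\]
\item[(ii)] If $\rho>1$, there are $r$ and $\kappa>0$ such that $\liminf_{t\to\infty}d_{r,1}(\mathcal Q^{(n)}_t,\mathcal P_t)\ge\kappa$ for every $n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th2} is proved in this section and Theorem~\ref{th3} in the next. Expectations include the average over the tree. Both ensembles obey the mass transport principle $\E\sum_xf(o,x)=\E\sum_xf(x,o)$ \cite{AL}. On $\TT$ we remove the signs of the couplings by a gauge transformation, which preserves the initial law. We write $\eta^t$ for one of the two halves of $(\s^t,\s^{t+1})$, chosen by a fair coin that we treat as part of the tree.

Put $Z_s(z)=\sum_{y:\,d(y,z)=s}\theta_{zy}^2$. In (B), $\E Z_s(o)=\rho^s$. In (A), $\E Z_s(o)\ge C^{-1}\rho^s$, and $Z_s(z)\le C_\lambda\lambda^s$ for each $\lambda>\rho$. If $\rho=1$ in (A), then $Z_s(z)\le C$. Indeed, the 2-core of $G$ is then neither empty nor a cycle, so the matrix restricted to it is irreducible \cite{KS} and has bounded powers by the Perron--Frobenius theorem. A non-backtracking walk makes at most $2|V|$ steps outside the core.

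\subsection{Free energy of the exact dynamics}

On a finite graph $L$ with $|L|$ vertices, let $p$ denote probabilities under the dynamics. The quantity
\[
\Phi_L(a)=|L|^{-1}\,\E\log\frac{p(\s^a,\dots,\s^t)}{\prod_iW_i(\s^a,\dots,\s^t)}
\]
does not depend on $t\ge a$. Since $\prod_iW_i$ is invariant under reversal,
\be\label{prod}
|L|\,\big(\Phi_L(t)-\Phi_L(t+1)\big)=\E\log\frac{p(\s^t|\s^{t+1})}{\prod_iw_i(\s_i^t|\s^{t+1})}\ge0 .
\ee

Let $L$ be a uniformly random $M$-fold cover of a finite graph $G$. We claim that
\be\label{cover}
F(P^{[a,t]})/|V|\le\liminf_{M\to\infty}\E\,\Phi_L(a).
\ee
This is the counting interpretation of the Bethe entropy \cite{Von}. The cover is locally a tree and the dynamics has finite range. So the empirical law of the $M$ star histories over $i$ converges in probability to $P_i=P_i^{[a,t]}$, and the terms in $W$ converge. Writing $H$ for entropy, there are $e^{MH(P_i)+o(M)}$ assignments of star histories with these statistics. The random matching over $ij$ respects given assignments with probability at most $e^{-MH(P_{ij})+o(M)}$. By Jensen's inequality, the entropy of the histories given $L$ is at most $M\big(\sum_iH(P_i)-\sum_{ij}H(P_{ij})\big)+o(M)$. This proves (\ref{cover}).

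Let $G_N=G$ in (A), and let $G_N$ be a typical sequence of Erd\H{o}s--R\'enyi graphs in (B). Take random covers $L_N$ of $G_N$, of degree so large that they converge locally to $\TT$ and (\ref{cover}) holds up to $1/N$ for $a\le t\le N$. Along a subsequence, $\Phi(t)=\lim_N\E\,\Phi_{L_N}(t)$ exists for all $t$. It is bounded and nonincreasing.

The families $P^{[a,t]}$ and $Q^a$ are local functions of the graph. For fixed length, the contribution of a vertex to (\ref{F}) is $O(1+\deg)$. Hence $F/|L_N|$ has a limit $\FF$, which is an average over the root of $\TT$. Lemma~\ref{l1} and (\ref{H}) hold for these averages, and
\be\label{FPhi}
\FF(P^{[a,t]})\le\Phi(a)\qquad\text{for all }t\ge a .
\ee

Regard $\eta=(\s^t,\s^{t+1})$ as one spin configuration on the bipartite double cover $\hat L_N$ of $L_N$. Around a uniform vertex $o$ it looks like $\eta^t$ on $\TT$. Let $S$ contain each vertex of $\hat L_N$ independently with probability $p\in(0,1)$. The next lemma is a conditional form of the free energy argument of Holley and Shriver \cite{Hol,Shr}.

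\begin{lemma}\label{l3}
Fix $r$ and $p$, and let $N\to\infty$ and then $t\to\infty$. The law of $\eta$ on $B_{r-1}$, given $\eta$ on the sphere of radius $r$ and on $S\setminus B_r$, approaches in mean total variation the Ising law with that boundary condition on the sphere. In particular the same holds for $\eta^t$ on $\TT$, without $S$.
\end{lemma}

\begin{proof}
Let $\gamma_x$ be the single-site Ising kernel of $\hat L_N$. For $\mathcal A\supset\partial x$, put $e(x,\mathcal A)=-\E\log\gamma_x-H(\eta_x|\eta_{\mathcal A\setminus x})$. This is a conditional relative entropy, increasing in $\mathcal A$. It vanishes when $x$ is in the later layer $\mathcal V$.

Apply the chain rule to (\ref{prod}), revealing the earlier layer in the order of independent uniform labels. The right side becomes $\sum_{x\notin\mathcal V}\int_0^1\E\,e(x,\mathcal V\cup S)\,dp$, with an increasing integrand. Since $\Phi(t)-\Phi(t+1)\to0$, the average over $x$ of $\E\,e(x,\mathcal V\cup S)$ tends to zero for each $p<1$. Conditioning $S$ to contain $B_r$ gives
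\[
\E\,e(x,B_r\cup S)\le p^{-|B_r|}\,\E\,e(x,\mathcal V\cup S),\qquad x\in B_{r-1}\setminus\mathcal V .
\]
Discarding a small fraction of roots, we may assume that $|B_{2r}|$ is bounded. By Pinsker's inequality, the law of $\eta_{B_r}$ given $\eta_{S\setminus B_r}$ is then nearly invariant under each $\gamma_x$, $x\in B_{r-1}$. A sweep of these updates is a strict contraction towards the Ising law for each boundary condition, and the claim follows.
\end{proof}

\subsection{Two constraints on correlations}

The first constraint is monotonicity. Write $\s_i^{t+1}=\mathrm{sign}(h_i(\s^t)+\omega_i^t)$ with independent symmetric logistic noises. Every spin is an odd increasing function of the noises and the initial spins. The two halves use disjoint variables, so they are independent. By Harris' inequality, for every tree,
\be\label{harris}
\E[f(\eta^t)f'(\eta^t)\,|\,\TT]\ge0\qquad\text{if $f$ and $f'$ are odd and increasing.}
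\ee
We combine this with the static cavity recursion
\be\label{cav}
u_{i\to j}=\sum_{k\in\partial i\setminus j}v_{k\to i},\qquad v_{i\to j}=g_{ij}(u_{i\to j}),\qquad g_{ij}(u)=\mathrm{artanh}(\theta_{ij}\tanh u).
\ee
Here $0<g_{ij}'\le\theta_{ij}$, with equality only at $u=0$. So, whichever spins are pinned, raising a pinned spin $y$ raises the magnetization at $o$ by an amount between $0$ and $C\theta_{oy}$. If $m$ is that magnetization, as a function of the pinned spins in a set $\Gamma$, then
\be\label{dom}
C\sum_{y\in\Gamma}\theta_{oy}\eta_y-m\quad\text{is increasing.}
\ee
Bounding covariances by such a linear majorant is an idea of Newman \cite{New}.

The second constraint extends to weighted trees the correlation bound for factors of i.i.d.\ variables \cite{BSV,Lyo}. A \emph{field} is a collection $f=(f_x)$ of odd local functions of the spins, chosen from the tree without reference to the root. Put $\langle f,f'\rangle=\E f_of'_o$ and $\|f\|^2=\langle f,f\rangle$. For fields on directed edges we sum over the edges leaving $o$.

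Given $\ell$, $\lambda>0$ and $\Lambda\ge1$, call $z$ \emph{good} if $Z_s(z)\le\Lambda\lambda^s$ for all $s\le\ell$, and \emph{bad} otherwise. Let $\Theta_s(x,y)=\theta_{xy}$ if $d(x,y)=s$ and the whole path is good, and $\Theta_s(x,y)=0$ otherwise.

\begin{lemma}\label{l4}
Let $\Theta$ be a nonnegative finite-range matrix, chosen without reference to the root, with norm at most $C_0$ on $\ell^2(\TT)$. Then $|\langle f,\Theta f'\rangle|\le C_0\|f\|\|f'\|$ for all fields. For $s\le\ell$, the norm of $\Theta_s$ is at most $(s+1)\Lambda\lambda^{s/2}$.
\end{lemma}

\begin{proof}
Group the independent variables by vertex, and take the orthogonal (Hoeffding) decomposition $f_x=\sum_\alpha f_x^\alpha$ over finite vertex sets $\alpha$. The empty set is absent because $f_x$ is odd. Share each term equally among the vertices of $\alpha$. Mass transport gives
\[
\langle f,\Theta f'\rangle=\E\sum_{\alpha\ni o}|\alpha|^{-1}\sum_xf_x^\alpha\,(\Theta f'^\alpha)_x,\qquad
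\|f\|^2=\E\sum_{\alpha\ni o}|\alpha|^{-1}\sum_x(f_x^\alpha)^2 ,
\]
and the first claim follows by Cauchy--Schwarz.

The second is Haagerup's argument \cite{Haa}. Classify a path from $x$ to $y$ by its vertex $z$ closest to $o$, and by $j=d(x,z)$. Let $\mathcal D_j(z)$ be the descendants of $z$ at distance $j$. For $\xi,\xi'\in\ell^2$, the paths with given $(z,j)$ contribute to $\sum\xi_x\Theta_s(x,y)\xi'_y$ at most
\[
\sqrt{Z_j(z)Z_{s-j}(z)}\;\|\xi\|_{\ell^2(\mathcal D_j(z))}\|\xi'\|_{\ell^2(\mathcal D_{s-j}(z))}.
\]
Only good $z$ occur, and the sets $\mathcal D_j(z)$ are disjoint for fixed $j$. Sum over $z$ by Cauchy--Schwarz, and then over $j=0,\dots,s$.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

For (i) it suffices to show that $\eta^t$ converges locally to $\mu$, since the halves are independent and the rule has finite range.

\smallskip
\emph{The case $\rho<1$.} Let $m_\ell$ be the Ising magnetization at $o$ with boundary condition $\eta^t$ on the sphere of radius $\ell$. Let $\mathcal B$ be the set of vertices that are bad or have a bad neighbour, and put $p_{\mathcal B}=\Pr(o\in\mathcal B)$. If $o\notin\mathcal B$, stop each path from $o$ when it first meets $\mathcal B$ or the sphere. Let $\Gamma$ be the set of stopping points, and $m_\Gamma$ the magnetization with boundary condition $\eta^t_\Gamma$. The paths to $\Gamma$ consist of good vertices.

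For a Gibbs law on $B_\ell$ we have $\E m_\ell^2\le\E m_\Gamma^2=\E\eta_om_\Gamma$. By Lemma~\ref{l3} this holds for $\eta^t$ up to $o(1)$. By (\ref{harris}) and (\ref{dom}),
\[
\E[\mathbf 1_{o\notin\mathcal B}\,\eta^t_om_\Gamma]\le C\langle\eta^t,\Theta_\ell\eta^t\rangle+C\sum_{s<\ell}\langle\eta^t,\Theta_s(\mathbf 1_{\mathcal B}\eta^t)\rangle .
\]
For $\lambda<1$, Lemma~\ref{l4} therefore gives
\be\label{mbound}
\limsup_{t\to\infty}\E m_\ell^2\le p_{\mathcal B}+C\Lambda(\ell+1)\lambda^{\ell/2}+C_\lambda\Lambda\sqrt{p_{\mathcal B}} .
\ee
In (A) take $\rho<\lambda<1$, and $\Lambda$ so large that no vertex is bad.

In (B), the $j$-th cumulant of the compound Poisson variable $Z_{s+1}(o)$ is $c\,\E\theta^{2j}\,\E Z_s^j\le\rho\,\E Z_s^j$. Induction on $j$ gives $\E Z_{s+1}^j\le\rho\,\E Z_s^j+C_j\rho^{2s}$, hence $\E Z_s^j\le C_j'\rho^s$. Take $\rho^{1/5}<\lambda<1$. Markov's inequality gives $\Pr(o\text{ bad})\le C\Lambda^{-5}$, uniformly in $\ell$. By mass transport and Cauchy--Schwarz, $p_{\mathcal B}\le\E[(1+\deg o)\mathbf 1_{o\text{ bad}}]\le C\Lambda^{-5/2}$. Let $\ell\to\infty$ and then $\Lambda\to\infty$ in (\ref{mbound}).

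In both ensembles we obtain $\lim_\ell\limsup_t\E m_\ell^2=0$. By mass transport and Lemma~\ref{l3}, the magnetizations that the distant sphere induces at all vertices of a fixed ball also vanish in probability. The total field at $i$ is $\bar u_i=u_{i\to j}+g_{ij}(u_{j\to i})$, so $|u_{i\to j}|\le(|\bar u_i|+|\bar u_j|)/(1-\theta_{ij})$. Thus the cavity fields vanish too, and the law on the ball tends to $\mu$.

\smallskip
\emph{The case $\rho=1$ in (A).} Let $\nu$ be a limit point of the law of $\eta^t$. By Lemma~\ref{l3} it is a Gibbs measure. Under $\nu$, the cavity fields on an edge computed from the spins at distance $\ell$ converge as $\ell\to\infty$, by backward martingale convergence of the conditional law of the two end spins. The limits $u,v$ are bounded, solve (\ref{cav}), and are limits of odd increasing local functions. So (\ref{harris}) and Lemma~\ref{l4} apply to them. Define
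\[
(Kf)_{i\to j}=\theta_{ij}\sum_{k\in\partial i\setminus j}f_{k\to i},\qquad [f,f']=\E\sum_{j\in\partial o}\theta_{oj}^{-1}f_{j\to o}f'_{o\to j}.
\]
The bracket is symmetric, and $[f,Kf']=\E\sum_{j\ne k}f_{j\to o}f'_{k\to o}=[Kf,f']$. It is nonnegative on increasing fields, and $K$ preserves such fields. Degrees and $Z_s$ are bounded, so Lemma~\ref{l4} with $\lambda=1$ gives $\|K^\ell v\|\le C(\ell+1)$.

We have $Kv=v+e$, where $e=\theta u-g(u)$ is odd and increasing in $u$. Let $\alpha_\ell=[v,K^\ell v]$. Then
\[
\beta_\ell:=\alpha_{\ell+1}-\alpha_\ell=[e,K^\ell v]\ge0,\qquad\beta_{\ell+1}-\beta_\ell=[e,K^\ell e]\ge0 .
\]
As $\alpha_\ell\le C(\ell+1)$, the $\beta_\ell$ increase to a finite limit $\beta_\infty=\lim\alpha_\ell/\ell$.

Fix $\varepsilon>0$ and let $u^\varepsilon$ be $u$ truncated to $[-\varepsilon,\varepsilon]$. The slope of $e$ is bounded below outside this interval, so $C_\varepsilon e-(v-g(u^\varepsilon))$ is odd and increasing for some $C_\varepsilon$. Hence
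\[
\alpha_\ell\le[g(u^\varepsilon),K^\ell v]+C_\varepsilon\beta_\ell\le C\varepsilon(\ell+1)+C_\varepsilon\beta_\ell .
\]
Dividing by $\ell$ gives $\beta_\infty\le C\varepsilon$. So every $\beta_\ell$ is zero, and the same inequality then gives $\alpha_1=0$.

Now $\alpha_1$ is a sum of the nonnegative correlations between distinct messages entering a vertex, so these messages are uncorrelated. Therefore
\[
\E v_{i\to j}^2\le\theta_{ij}^2\sum_{k\in\partial i\setminus j}\E v_{k\to i}^2,
\]
strictly unless the left side is zero. There are finitely many types of directed edge, so the inequality holds with a common factor $1-\delta<1$ on the right. Iterating it and using $Z_s\le C$ gives $v=0$. Thus $\nu=\mu$.

In both cases the proof also shows that, under $\mu$, the law of a ball given the distant spins converges to its unconditioned law. So $\mu$ has trivial tail for almost every tree.

\smallskip
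\emph{The case $\rho>1$.} Let $\ell$ be even. Lemma~\ref{l4} gives $\langle\s^t,\Theta_\ell\s^t\rangle\le(\ell+1)\Lambda\lambda^{\ell/2}$ for all $t$. Under $\Pi$ the same observable has mean $\E\sum_y\theta_{oy}^2$, summed over the good paths of length $\ell$ from $o$.

In (A) take $\rho<\lambda<\rho^2$ and $\Lambda$ such that all vertices are good. The mean is then at least $C^{-1}\rho^\ell$. In (B) take $\lambda=\rho$ and $\Lambda=2(\ell+1)^3$. When a path is sampled with weight $\theta_{oy}^2$, the rest of the tree consists of independent Poisson trees attached to its vertices. So $Z_s(z)$ has mean at most $(\ell+1)\rho^s$ at each vertex $z$ of the path. By Markov's inequality and a union bound the path is good with probability at least $\frac12$, and the mean is at least $\rho^\ell/2$.

For large $\ell$ the two values differ by a positive amount independent of $t$. The observable is bounded by $|B_\ell|$, which has a finite second moment. Cauchy--Schwarz gives (ii) with $r=\ell$. \qed

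\subsection{Convergence of the free energy}

Local convergence does not by itself bound the entropy from below, so we need one more lemma. It uses the percolative entropy of \cite{AP}. Let $\FF_*=-\log4-\E\sum_{j\in\partial o}\log\cosh J_{oj}$.

\begin{lemma}\label{l5}
Under the assumptions of Theorem~\ref{th2}(i), $\lim_t\Phi(t)\le\FF_*$.
\end{lemma}

\begin{proof}
Let $s(t)$ be the entropy per vertex of $\eta$ on $\hat L_N$, in the limit $N\to\infty$. Then $\Phi(t)=-2s(t)-\E\sum_jJ_{oj}\eta^t_o\eta^t_j$, and the last sum tends to $\E\sum_jJ_{oj}\theta_{oj}$. So we must prove
\[
\liminf_ts(t)\ge s_*:=\log2-\tfrac12\E\sum_{j\in\partial o}\big(J_{oj}\theta_{oj}-\log\cosh J_{oj}\big).
\]
By the chain rule in random order, the entropy per vertex is $\int_0^1\E H(\eta_o|\eta_{S\setminus o})\,dp$. Put $S_r=(S\cap B_{r-1})\setminus o$ and $\varphi_r(p)=\E H_\mu(\eta_o|\eta_{S_r})$. These functions decrease to a limit $\varphi(p)$.

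Conditioning also on the sphere of radius $r$ lowers the entropy. By Lemma~\ref{l3} and Theorem~\ref{th2}, the resulting lower bound converges to $\E H_\mu(\eta_o|\eta_{S_r},\eta_{\rm sphere})$. We show that the sphere is irrelevant as $r\to\infty$, by an argument close to that of \cite{MSW}. Work under $\mu$ given $\eta_{S_r}$, and let $m$ be the magnetization at $o$ given the sphere. The FKG inequality and (\ref{dom}) give
\[
\mathrm{Var}\,m=\mathrm{Cov}(\eta_o,m)\le C\sum_{d(o,y)=r}\theta_{oy}\,\mathrm{Cov}(\eta_o,\eta_y).
\]
Each covariance is at most $C\theta_{oy}$, and is zero if the path meets $S_r$. The mean variance is thus at most $C(1-p)^{r-1}\E Z_r(o)$, which tends to zero. By Fatou's lemma, $\liminf_ts(t)\ge\int_0^1\varphi$.

It remains to show $\int_0^1\varphi\ge s_*$. Put independent fair spins $\xi_x$ on $\hat L_N$, and observe $\zeta_{xy}=\xi_x\xi_y\tau_{xy}$ on each edge, with independent signs $\tau_{xy}$ of mean $\theta_{xy}$. Then
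\[
H(\xi|\zeta)=H(\xi)+H(\tau)-H(\zeta)\ge|\hat L_N|\log2-\sum_{xy}\big(\log2-H(\tau_{xy})\big),
\]
which is $s_*+o(1)$ per vertex. On the other hand, expand $H(\xi|\zeta)$ in random order and drop all conditioning outside $B_{r-1}$. On a tree, the law of $\xi$ given $\zeta$ is $\mu$ up to a gauge transformation. Hence $s_*\le\int_0^1\varphi_r$ for every $r$.
\end{proof}

\section{Closures of large order}

We first show that a closure of large order releases the free energy that the exact dynamics releases in its first steps. The forgetting estimate below is the finite entropy argument of filtering theory \cite{RvH}.

\begin{lemma}\label{l6}
Fix $a$ and let $n\to\infty$. Then $\|Q^a_i-P_i^{[a,a+n-1]}\|\to0$ for every vertex $i$, and $\limsup_n\FF(Q^a)\le\Phi(a)$.
\end{lemma}

\begin{proof}
Under the exact law, the chain rule gives
\[
\sum_{t\ge a}I\big(\s_k^{t+1};X_{ik}^{[0,a-1]}\,\big|\,X_{ik}^{[a,t]}\big)\le H\big(X_{ik}^{[0,a-1]}\big)\le a\log4 .
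\]
By Pinsker's inequality, the kernels $T_{k\to i}$ built from $P^{[0,t]}$ and from $P^{[a,t]}$ become equal in mean as $t\to\infty$. So $\ext P^{[a,t]}-P^{[a,t+1]}\to0$ on every star. With (C), induction on $a$ proves the first claim, and also that $R^a-P^{[a,a+n]}\to0$ on every star.

The terms (\ref{AI}) at the root are combinations of $\E\log w_o$ and conditional entropies of one slice. Their sum is $O(1+\deg o)$, whatever the length. Let $\delta_a$ be the value per site of $\Delta$ on the reversal of $P^{[a,a+n]}$. By (C) and dominated convergence,
\[
\FF(Q^{a+1})=\FF(Q^a)-\delta_a+o(1).
\]
Lemma~\ref{l1} gives $\FF(P^{[a+1,a+n]})\ge\FF(P^{[a,a+n-1]})-\delta_a$. By induction, $\FF(Q^a)\le\FF(P^{[a,a+n-1]})+o(1)$, and (\ref{FPhi}) finishes the proof.
\end{proof}

Next we show that low free energy confines the closure, with constants independent of $n$. We use a symmetry. Flipping all spins for which time plus distance from a given vertex is even, or all those for which it is odd, preserves the initial law and commutes with (\ref{glue})--(\ref{closure}). So, on two consecutive slices, each half can be flipped separately.

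\begin{lemma}\label{l7}
For $n\ge k\ge2$ and all $a$, $r$ and $N_0$, the glued law of $Q^a$ satisfies
\[
d_{r,k}(Q^a,\Pi)\le\Pr\big(|B_{2(r+k+1)}|>N_0\big)+C_k\sqrt{N_0\,(\FF(Q^a)-\FF_*)} .
\]
\end{lemma}

\begin{proof}
Work on $L_N$. Consider the vertices whose ball of radius $2(r+k+1)$ is a tree with at most $N_0$ vertices. Colour them with $N_0$ colours so that equal colours are further apart than this radius. For one colour, partition $L_N$ into clusters $U$: the balls of radius $r+k$ around the vertices of that colour, and singletons. Edges between clusters are called cut. By (\ref{glue}),
\be\label{cluster}
F(Q)=\sum_U\E\log\frac{Q_U}{\prod_{i\in U}W_i}-\sum_{ij\ {\rm cut}}\E\log Q_{ij}.
\ee
Evaluate the right side also on the restrictions of the laws $Q_U$ and $Q_{ij}$ to shorter intervals of time. Lemma~\ref{l1} holds for this functional with the same proof. The term $A_i$ becomes $A_U$, whose denominator has a factor $w_i$ for each $i\in U$ and a factor $R_{ij}(Y_j|Y_i,X_{ij})$ for each cut edge leaving $U$.

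Remove the slices before the last $k$, and then the last $k-2$ slices one at a time. This gives $F(Q)\ge F_2+\sum_U\sum_{\rm steps}A_U$, where $F_2$ is (\ref{cluster}) on the two remaining slices.

On these slices put $\tau_{ij}=(\s_i\s_j',\s_i'\s_j)$. By the flip symmetry, the entropy of the spins on $\bar U$, or on an edge, is $\log4$ plus the entropy of their variables $\tau$. Under $\Pi$ the $\tau_{ij}$ are independent, with laws $\psi_{ij}/(2\cosh J_{ij})^2$. Let $\mathcal K_U$ and $\mathcal K_{ij}$ be the relative entropies of the $\tau$ on $\bar U$ and on $ij$ with respect to this product. Substituting in (\ref{cluster}) gives
\[
F_2=-|L_N|\log4-2\sum_{ij}\log\cosh J_{ij}+\sum_U\mathcal K_U-\sum_{ij\ {\rm cut}}\mathcal K_{ij}.
\]
Relative entropy with respect to a product is superadditive, and each cut edge meets two clusters. So the last sum is at most $\frac12\sum_U\mathcal K_U$. The first two terms tend to $\FF_*$ per site.

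Summing over colours, the total of $\frac12\mathcal K_U+\sum_{\rm steps}A_U$ over all coloured centres is at most $N_0(\FF(Q^a)-\FF_*)+o(1)$ per site. By Pinsker's inequality, the first two slices on $\bar U$ can be coupled to $\Pi$ with failure probability at most $\sqrt{\mathcal K_U}$. Each later update in $U$ can be coupled to (\ref{rule}) with failure probability at most $\sqrt{A_U}$. These data determine the $k$ slices on $B_r$, and Jensen's inequality gives the result.
\end{proof}

Lemmas~\ref{l6} and~\ref{l7} control $Q^a$ once $a$ is large. The first few steps need a separate argument, because restriction in time does not commute with gluing.

\begin{lemma}\label{l8}
Under the assumptions of Theorem~\ref{th2}(i), $d_{r,k}(Q^a,\Pi)\to0$ as $n\to\infty$, for each fixed $a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l6} and (C) we may replace $Q^a$ by $P^{[a,t]}$, with $t=a+n-1$. Take $U=B_r$. Let $X$ denote histories on $[a,t]$, and let $z$ be the all-plus history on $[0,a-1]$. The exact law on $[0,t]$ has the form (\ref{glue}). By Bayes' rule, the glued law of $P^{[a,t]}$ therefore has density
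\[
\varrho_t=\Pr(z_{\bar U}|X_{\bar U})\prod_{ij\subset U}\Pr(z_{ij}|X_{ij})\Big/\prod_{i\in U}\Pr(z_{i\cup\partial i}|X_{i\cup\partial i})
\]
with respect to the exact law. The denominators are bounded below uniformly in $t$, because changing the early history of a star changes a bounded number of factors $w$. Every factor is a martingale in $t$. So, for each tree, $\varrho_t$ converges in $L^1$, and up to a small error it is a bounded function $\varrho$ of finitely many early spins.

Let $f$ be a function of the last $k$ slices on $B_r$, and put $f_s(\s^{t-s})=\E[f|\s^{t-s}]-\Pi(f)$ for $s\ge k$. For a given tree and large $t$, the Markov property gives
\[
\big|\E[\varrho\,(f-\Pi(f))]\big|\le\|\varrho\|_\infty\,\E|f_s(\s^{t-s})| .
\]
By Theorem~\ref{th2} the last expectation tends to $\Pi(|f_s|)$, in probability over the tree. It remains to show that $\Pi(|f_s|)\to0$ as $s\to\infty$.

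The transition operator $\mathsf P$ is a self-adjoint contraction in equilibrium. By the spectral theorem it suffices to show that $\|\mathsf Pf'\|_2=\|f'\|_2$ forces $f'$ to be constant. Such a function satisfies $f'(\s')=(\mathsf Pf')(\s)$ almost surely on two consecutive slices. So it is almost surely unchanged by flipping any spin of either slice. It is therefore tail measurable, and the tail is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(i) We may take $k\ge2$. Given $\varepsilon>0$, Lemma~\ref{l5} provides $a_0$ with $\Phi(a_0)\le\FF_*+\varepsilon$. For large $n$, Lemma~\ref{l6} and the H-theorem (\ref{H}) give $\FF(Q^a)\le\FF_*+2\varepsilon$ for \emph{all} $a\ge a_0$. Apply Lemma~\ref{l7} to these $a$, and Lemma~\ref{l8} to $a<a_0$. Letting $n\to\infty$, then $\varepsilon\to0$, then $N_0\to\infty$, we get $\sup_ad_{r,k}(Q^a,\Pi)\to0$. By Theorem~\ref{th2}, also $\sup_{t\ge n}d_{r,k}(\mathcal P_t,\Pi)\to0$. For $t<n$ the closure is exact.

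(ii) Fix $n$. Since $\FF$ is bounded, (\ref{H}) shows that the mean dissipation per site is summable in $a$. So, for almost every tree, all terms (\ref{AI}) of $\tilde R^a$ tend to zero. The entries of $Q_i^a$ are bounded below for each $i$. Any limit point of the shifted orbits is thus an orbit without dissipation. By the Remark after Theorem~\ref{th1}, it comes from a BP fixed point.

The two-time edge law of that fixed point is proportional to $\psi_{ij}m_{i\to j}m_{j\to i}$, and it has the flip symmetry. The flips preserve $\psi_{ij}$ and act transitively on $y_i$, so the messages are constant. Hence $d_{r,1}(\mathcal Q_t^{(n)},\Pi)\to0$ as $t\to\infty$, and Theorem~\ref{th2}(ii) completes the proof.
\end{proof}

The two sides of the threshold have a common cause. By the H-theorem, the closure of the symmetric quench always reaches the paramagnetic state, so it can be uniformly accurate only where the true dynamics does too. The proof gives no rate in $n$. It leaves open the critical point of ensemble (B), the flat-weight closure of \cite{DA}, and asymmetric couplings, for which the reversal symmetry of Lemma~\ref{l1} is lost.

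\end{document}
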